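# Limits of the oracle properties for the AR process without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the oracle properties of non-convex penalized estimation for the autoregressive (AR) process extend when no eigenvalue condition is imposed. The mean is known, the variance is at most $V$ times the error variance, the non-zero parameters are at least $n^{-s}$ in absolute value, and the fitted order is $o(\sqrt n)$. For Gaussian processes of order at most $d$, let $h$ be the limit of $\sqrt{d\log V}/\log n$. We prove that the penalized estimator is uniformly selection consistent if $h+s<1/2$, and that no method is if $h+s>1/2$. Uniqueness of the local minimizer holds uniformly if $3h+s<1/2$, and can fail for every tuning sequence if $3h+s>1/2$. For arbitrarily placed lags and martingale difference errors with four moments, the largest admissible number of non-zero lags is of order $(\log n)^2$. The lower bounds come from explicit processes built from the partition function of the Ising model on a cycle.

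**Keywords:** autoregressive process, subset selection, non-convex penalty, oracle property, minimax lower bound

## 1. Introduction

The autoregressive (AR) process is the standard model for serial dependence, and a long AR model is often fitted in the hope that only some lags matter. Penalized least squares is a common way to find those lags (Nardi and Rinaldo, 2011; Sang and Sun, 2015). Na and Kwon (2018) treated a class of non-convex penalties that contains the smoothly clipped absolute deviation penalty (Fan and Li, 2001) and the minimax concave penalty (Zhang, 2010). They proved that the oracle estimator is the unique local minimizer and that a generalized information criterion (GIC) finds it. Their conditions involve the smallest eigenvalue $\rho$ of the autocovariance matrix and a norm $\kappa$ of the inverse of one of its submatrices.

Such conditions come from linear regression (Kim and Kwon, 2012; Zhang and Zhang, 2012; Loh and Wainwright, 2017) and are usual for sparse time series. The bounds of Basu and Michailidis (2015) depend on the minimum of the spectral density. Kazemipour *et al.* (2017) prove minimax results when the absolute values of the parameters sum to less than one. In an AR process, however, the parameters generate the design. One may therefore hope that stationarity, sparsity and a bounded variance make the conditions unnecessary.

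Some related bounds are known. Cybenko (1980) bounded the inverse of a Toeplitz matrix by its partial autocorrelations. An inequality of Akhtari and Vaaler (2019) implies that a stationary AR polynomial with $q$ non-zero lags is at most $2^q$ on the unit circle. Tsiamis and Pappas (2021) showed that estimating a multivariate linear system can require a sample size exponential in its dimension. These results do not determine when the lags of a scalar process with bounded variance can be selected.

In this paper, we show that the conditions on $\rho$ and $\kappa$ can be dropped for up to about $(\log n)^2$ non-zero lags, and no further. The main result is an explicit pair of Gaussian AR($d$) processes with different sets of lags. Their variances are bounded and their non-zero parameters are bounded away from zero, yet they cannot be distinguished until $n$ is exponential in $\sqrt d$. For Gaussian processes of a given order, the penalized estimator attains this limit, including the constant in the exponent. The same pair gives the exact threshold for uniqueness of the local minimizer, which is strictly smaller.

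Section 2 sets out the estimator. Section 3 gives the lower bounds and the matching oracle properties, and Section 4 evaluates the example numerically. All proofs are in the Appendix.

## 2. Penalized estimation for the AR process

We observe $y_1,\dots,y_n$ from
$$y_t=\sum_{j=1}^p\beta_jy_{t-j}+\varepsilon_t ,$$
where the mean is known to be zero and the error variance is one. The order $p$ and the parameters may depend on $n$. Put $\mathcal S_T=\{j:\beta_j\ne0\}$, $q=|\mathcal S_T|$ and $\beta_*=\min_{j\in\mathcal S_T}|\beta_j|$, with $\beta_*=1$ if $q=0$.

With $N=n-p$, define
$$Q(\mathbf b)=\sum_{t=p+1}^n\Big(y_t-\sum_{j=1}^pb_jy_{t-j}\Big)^2,\qquad L_\lambda(\mathbf b)=Q(\mathbf b)+2N\sum_{j=1}^pJ_\lambda(|b_j|).$$
Let $\hat{\boldsymbol\beta}^\lambda$ be a global minimizer of $L_\lambda$, with support $\mathcal S_\lambda$, and let
$$\mathrm{GIC}(\lambda)=\log Q(\hat{\boldsymbol\beta}^\lambda)+\alpha|\mathcal S_\lambda| .$$
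The oracle estimator $\hat{\boldsymbol\beta}^o$ minimizes $Q$ among vectors supported on $\mathcal S_T$. The *strong oracle property* means that, with probability tending to one, $\hat{\boldsymbol\beta}^o$ is the unique local minimizer of $L_\lambda$.

Let $\gamma$ be the autocovariance function, $\Gamma_p=(\gamma(i-j))_{i,j\le p}$, $\rho=\lambda_{\min}(\Gamma_p)$ and $\kappa=\|\Gamma_p(\mathcal S_T)^{-1}\|_\infty$. We write $x\gg y$ for $y/x\to0$. Theorem 2 of Na and Kwon (2018) requires, among other conditions,
$$\lambda\gg\frac1\rho\sqrt{\frac{\log p+\kappa^2\log q}{n}},\qquad \beta_*\gg\frac\lambda\rho .\tag{2.1}$$

We measure conditioning by
$$H=\max_{|z|=1}|\phi(z)|\ge1,\qquad \phi(z)=1-\sum_{j=1}^p\beta_jz^j .$$
The spectral density with respect to normalized arc length is $|\phi|^{-2}$. Hence $\rho\ge H^{-2}$ and $\kappa\le\sqrt q\,H^2$.

## 3. Asymptotic properties

### 3.1. Model assumptions and penalty class

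We use the following conditions.

- **(E1)** $\phi$ has no zero in $|z|\le1$, $y_t=\sum_{i\ge0}\psi_i\varepsilon_{t-i}$ is the stationary solution, and $\gamma(0)\le V$ for a fixed $V>1$.
- **(E2)** $\{\varepsilon_t\}$ is a stationary ergodic martingale difference sequence for a filtration $\{\mathcal F_t\}$. Its law does not depend on $n$, $E\varepsilon_t^2=1$ and $E\varepsilon_t^4<\infty$.
- **(E3)** $E(e^{u\varepsilon_t}\mid\mathcal F_{t-1})\le e^{\sigma_0^2u^2/2}$ for all real $u$ and a fixed $\sigma_0$.

After scaling, (E2) covers the errors of Na and Kwon (2018). Condition (E3) is assumed only where stated. Throughout we use their penalty class, with a fixed $a>0$:

- **(P)** $J_\lambda(x)=\int_0^x\nabla J_\lambda(u)\,du$, where $\nabla J_\lambda\ge0$ is non-increasing, vanishes for $x>a\lambda$, and satisfies $\lambda-x/a\le\nabla J_\lambda(x)\le\lambda$ for $0\le x<a\lambda$.

**Theorem 1.** *(Conditioning) Assume (E1) and (E2).*

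*(a) If $\mathcal S_T\subset\{1,\dots,d\}$, then $H\le\exp\sqrt{d\log V}$.*

*(b) For every $p$ and every placement of the $q$ lags,*
$$H\le\sqrt{q+1}\,(1+V)\exp\Big\{6\sqrt{(q+1)\log(1+V)}\Big\}.$$

Part (a) is a direct consequence of the Levinson–Durbin recursion, as in Cybenko (1980). Part (b) rests on an inequality of Nazarov (2000). The next subsection shows that both have the right order, and that the poor conditioning they allow obstructs every method of selection.

### 3.2. Lower bounds for subset selection

For even $d$ and $0<\tau<1$, define
$$T(z)=\begin{pmatrix}1&\tau\\ \tau z&z\end{pmatrix},\qquad F(z)=\operatorname{tr}T(z)^d=\sum_{j=0}^dc_jz^j,\qquad G(z)=\sum_{j=0}^d\Big(1-\frac{2j}d\Big)c_jz^j .$$
The polynomial $F$ is the partition function of the Ising model on a cycle, whose zeros lie on the unit circle (Lee and Yang, 1952). For $0<r<1$ and $\delta\ge0$, our AR polynomials are
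$$\phi_\delta(z)=\frac{G(rz)+\delta F(rz)}{1+\delta}.\tag{3.1}$$
Lag $d/2$ is absent when $\delta=0$. Since $c_{d/2}$ is very large, it becomes an important lag at a very small $\delta$.

For two processes $\mathbf P_0$ and $\mathbf P_1$, put
$$\mathcal R_n=\inf_{\hat{\mathcal S}}\max_{i=0,1}\mathbf P_i(\hat{\mathcal S}\ne\mathcal S_T),$$
where the infimum is over all estimators based on $y_1,\dots,y_n$.

**Theorem 2.** *(Lower bound for every method)*

*(a) Fix $V>1$ and $0<L<\log V$. There are $B_0,C>0$, depending only on $V$ and $L$, with the following property. For all large even $d$ and all $0<B\le B_0$, there are two Gaussian AR($d$) processes of the form (3.1) that satisfy (E1), such that*

- *$\beta_{d/2}=0$ under $\mathbf P_0$ and $|\beta_{d/2}|=B$ under $\mathbf P_1$;*
- *$|\beta_j|\ge B_0$ for every other $j\le d$ under both;*
- *for every $n$,*
$$\mathcal R_n\ge\tfrac12-CBd^2\sqrt n\,e^{-\sqrt{dL}} .$$

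*(b) There are absolute constants $M,B_0,C>0$ with the following property. For all large even $d$ and all $0<B\le B_0$, there are two stationary Gaussian AR($3d-2$) processes with $\beta_*\ge B$ and $\sum_i|\psi_i|\le M$ such that, for every $n$,*
$$\mathcal R_n\ge\tfrac12-CB\sqrt n\,e^{-\sqrt d}.$$

**Remark 1.** The signal $B$ may be a constant, so the obstruction is not a weak signal. It is a spectral notch at frequency zero, of width about $d^{-1/2}$ and of depth exponential in $\sqrt d$. Part (b) shows that the obstruction remains when the absolute summability assumed by Na and Kwon (2018) holds uniformly.

### 3.3. Oracle properties and tuning parameter selection

Put
$$\eta=\sqrt{(q+1)\log n/n}\ \ \text{under (E3)},\qquad \eta=H\sqrt{(q+1)\log n/n}\ \ \text{otherwise}.$$

**Theorem 3.** *(Oracle properties) Assume (E1), (E2) and $p^2/n\to0$. Each conclusion below holds with probability tending to one.*

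*(a) If $\lambda\gg\eta$ and $\beta_*\gg H\lambda$, then $\hat{\boldsymbol\beta}^o$ is the unique global minimizer of $L_\lambda$.*

*(b) If $\lambda\gg H\eta$ and $\beta_*\gg H^2\lambda$, then $\hat{\boldsymbol\beta}^o$ is the unique local minimizer of $L_\lambda$.*

*(c) If $p\alpha\to0$ and $\eta^2\ll\alpha\ll\beta_*^2/H^2$, then*
$$\inf_{\lambda:\ \mathcal S_\lambda\ne\mathcal S_T}\mathrm{GIC}(\lambda)>\mathrm{GIC}(\sqrt\alpha).$$

Theorem 3 is designed to give the right powers of $H$. We have not optimized the logarithm or the factor $\sqrt{q+1}$. The next theorem shows that, under (E3), neither power of $H$ in part (b) can be lowered.

**Theorem 4.** *(Failure of the strong oracle property) Take the processes of Theorem 2(a), with $p=d$, $B=n^{-s}$ and $\sqrt{dL}/\log n\to h$, where $h,s>0$ and $h+s<1/2$. Then $H=n^{h+o(1)}$ and $\rho=n^{-2h+o(1)}$ under both processes, and $\kappa=n^{2h+o(1)}$ under $\mathbf P_1$.*

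*Fix $\epsilon>0$. The probability that $\hat{\boldsymbol\beta}^o$ is the unique local minimizer tends to zero*

*(a) under $\mathbf P_0$, if $\lambda\le n^{h-1/2-\epsilon}$;*

*(b) under $\mathbf P_1$, if $\lambda\ge n^{-s-2h+\epsilon}$.*

### 3.4. Thresholds

**Corollary 1.** *(Exact thresholds) Fix $V>1$ and $0<s<1/2$. Let $\sqrt{d\log V}/\log n\to h>0$, $p\ge d$ and $p^2/n\to0$. Consider all Gaussian processes of order at most $d$ that satisfy (E1) and $\beta_*\ge n^{-s}$.*

*(a) If $h+s<1/2$, the conclusions of Theorem 3(a) and (c) hold uniformly with $\lambda=\sqrt\alpha=(\log n)^2/\sqrt n$. If $h+s>1/2$, every estimator of $\mathcal S_T$ has worst-case error probability at least $1/2-o(1)$.*

*(b) If $3h+s<1/2$, some sequence $\lambda$ gives the strong oracle property uniformly. If $3h+s>1/2$ and $p=d$ is even, then for every non-random sequence $\lambda$, the worst-case probability that $\hat{\boldsymbol\beta}^o$ is the unique local minimizer tends to zero.*

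**Corollary 2.** *(Arbitrary lags) Fix $V>1$ and $0<s<1/2$.*

*(a) Assume (E1), (E2), $p^2/n\to0$, $\beta_*\ge n^{-s}$ and*
$$\limsup\frac q{(\log n)^2}<\frac{(1/2-s)^2}{576\log(1+V)} .$$
*Then all three conclusions of Theorem 3 hold for suitable $\lambda$ and $\alpha$, with no condition on $\rho$ or $\kappa$.*

*(b) Let $q_n\le p$ and $\liminf q_n/(\log n)^2>(1/2-s)^2/\log V$. Then no estimator is uniformly selection consistent over Gaussian processes with (E1), $\beta_*\ge n^{-s}$ and $q\le q_n$. The same holds with $\sum_i|\psi_i|\le M$ in place of the variance bound if $\liminf q_n/(\log n)^2>3(1/2-s)^2$.*

**Remark 2.** Table 1 compares these limits with condition (2.1), evaluated on the processes of Theorem 4. For uniqueness, the power of $H$ can be reduced from six to three, and no further. For selection, it can be reduced to one.

Table 1: Requirements for Gaussian processes, with signals given up to factors $n^{o(1)}$

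| Requirement | Signal $\beta_*$ | Limit of $d\log V/(\log n)^2$ |
|---|---|---|
| Condition (2.1) | $H^6/\sqrt n$ | $(1/2-s)^2/36$ |
| Strong oracle property (sharp) | $H^3/\sqrt n$ | $(1/2-s)^2/9$ |
| Global minimizer, GIC, or any method (sharp) | $H/\sqrt n$ | $(1/2-s)^2$ |

## 4. Numerical illustration

The bounds in the Appendix can be evaluated without simulation. In (3.1), take $d=900$, $\tau=1/30$ and $r=1-2/900$, and choose $\delta$ so that $|\beta_{450}|=0.05$.

By Lemma 2, both processes have variance below $7.3$, and all their non-zero parameters are at least $0.05$ in absolute value. Also $c_{450}>7.2\times10^9$, so $\delta<1.9\times10^{-11}$. The ratio of the two spectral densities is then within $3.5\times10^{-8}$ of one at every frequency. By (A.5), with $n=10^{13}$ observations every method selects the wrong set of lags with probability above $0.47$ under one of the two processes.

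## 5. Concluding remarks

With a bounded variance, eigenvalue conditions are unnecessary for up to order $(\log n)^2$ lags. Beyond that order, some further assumption is needed by every method. There is also a range in which the penalized estimator selects correctly although its objective function can have other local minimizers.

Our constants are exact only when the model size is measured by the order $d$. For arbitrarily placed lags, the two halves of Corollary 2 differ by a factor depending on $V$. We expect consecutive lags to be the worst case but have not proved it. We also leave open whether the sharp powers of $H$ hold without (E3), and we have not treated an estimated mean.

## Appendix

Integrals are over the unit circle with respect to normalized arc length $m$. The constants $C,c>0$ may change from line to line.

The first lemma is a form of the theorem of Nazarov (2000). To obtain an explicit constant, we derive it from Theorem 1.4 of Nazarov (1994). That theorem states that if a polynomial $P$ has $k$ non-zero coefficients, their absolute values sum to at most $\{14/m(E)\}^{k-1}\sup_E|P|$ for every measurable $E$ with $m(E)>0$.

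**Lemma 1.** *If $P$ has $k$ non-zero coefficients and $t=1-m(E)\le2/3$, then $\int_E|P|^2\ge e^{-27kt}\int|P|^2$.*

**Proof:** Suppose first that $t\ge1/3$. The part of $E$ where $|P|^2\le6\int_E|P|^2$ has measure at least $1/6$. The quoted theorem gives $\int|P|^2\le84^{2k}\int_E|P|^2$, which suffices because $84^2<e^9$.

For $t<1/3$ we use induction on the degree, constants being immediate. Split $P=P_0+P_1$ according to the parity of the exponents, labelled so that the numbers of terms satisfy $k_0\ge k_1$. The complements of $E\cap(-E)$ and $E\cup(-E)$ have measures $t+u$ and $t-u$ for some $0\le u\le t$. Let $I_i$, $I_i'$ and $N_i$ be the integrals of $|P_i|^2$ over $E\cap(-E)$, $E\cup(-E)$ and the whole circle.

Put $x=e^{-27k_1t}$, $y=e^{-27k_0u}$ and $v=e^{-27k_0t}\le\min(x,y)$. After the substitution $z^2\mapsto z$, the induction hypothesis gives
$$I_0\ge vyN_0,\qquad I_0'\ge vN_0/y,\qquad I_1\ge x^2N_1 .$$
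The cross term of $|P|^2$ integrates to zero on $E\cap(-E)$. Applying the triangle inequality on the rest of $E$ gives
$$\int_E|P|^2\ge I_0+I_1+\tfrac12\Big(\sqrt{I_0'-I_0}-\sqrt{I_1'-I_1}\Big)^2 .\tag{A.1}$$
We must show that the right side is at least $vx(N_0+N_1)$. If $k_1=0$, it equals $(I_0+I_0')/2\ge vN_0$. If $y\ge x$, the terms $I_0+I_1$ suffice.

In the remaining case $y<x<1$, put
$$w=\frac{x(x-y)}{1+x^2-2xy},\qquad w'=\frac{x(x-y)}{1-x^2}.$$
Then $(1-2w)(1+2w')=1$, so $(A_0-A_1)^2/2\ge wA_0^2-w'A_1^2$ for all real $A_0,A_1$. The right side of (A.1) is therefore at least
$$(1-w)I_0+wI_0'+(1+w')I_1-w'N_1\ge v\{(1-w)y+w/y\}N_0+xyN_1 .$$
Finally, $xy\ge vx$ and
$$(1-w)y+\frac wy-x=\frac{(1-xy)(x-y)^2}{y(1+x^2-2xy)}\ge0.\qquad\square$$

**Proof of Theorem 1:** (a) Let $\pi_1,\dots,\pi_d$ be the partial autocorrelations. The Levinson–Durbin recursion gives $H\le\prod_k(1+|\pi_k|)$ and $\gamma(0)=\prod_k(1-\pi_k^2)^{-1}$. Hence
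$$\log H\le\Big(d\sum_k\pi_k^2\Big)^{1/2}\le\sqrt{d\log V}.$$

(b) Put $k=q+1$ and $\ell=\log(1+V)$. Since $\int\log|\phi|=0$ and $\int|\phi|^{-2}\le V$, Jensen's inequality gives
$$\int\log^+|\phi|=\int\log^+|\phi|^{-1}\le\tfrac12\int\log(1+|\phi|^{-2})\le\ell/2 .$$
Let $x=\ell+3\sqrt{k\ell}$ and $E=\{|\phi|\le e^x\}$. Then $1-m(E)\le\ell/(2x)\le1/2$. By Lemma 1,
$$H^2\le k\int|\phi|^2\le k\exp\{27k\ell/(2x)+2x\}\le k\exp\{2\ell+10.5\sqrt{k\ell}\}.\qquad\square$$

**Lemma 2.** *Let $d\ge4$ be even.*

*(i) We have $c_0=c_d=1$, $F(1)=(1+\tau)^d+(1-\tau)^d$ and $c_{d/2}\ge\{F(1)-2\}/d$. For $0<j<d$,*
$$c_j=\sum_{k\ge1}\frac dk\binom{j-1}{k-1}\binom{d-j-1}{k-1}\tau^{2k}.\tag{A.2}$$

*(ii) For $|z|<1$ we have $G(z)\ne0$, $\operatorname{Re}(F/G)(z)>0$ and*
$$|G(z)|^{-2}\le\frac{1+4\tau^2|1-z|^{-2}}{(1-\tau^2)^d(1-|z|^d)^2}.\tag{A.3}$$

**Proof:** (i) The trace is a sum over binary sequences on a cycle of length $d$. A non-constant sequence with $j$ ones, arranged in $k$ runs, has weight $z^j\tau^{2k}$. Counting these sequences gives (A.2). Each term of (A.2) is largest at $j=d/2$, because $(j-i)(d-j-i)$ is. The eigenvalues of $T(1)$ are $1\pm\tau$.

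(ii) The Koebe function $f(z)=z/(1+z)^2$ maps the disc conformally onto the star-shaped domain $\mathbb C\setminus[1/4,\infty)$. Hence $\zeta(z)=f^{-1}\{(1-\tau^2)f(z)\}$ is analytic, and $|\zeta|\le|z|$ by the Schwarz lemma.

Put $\xi=(1+z)/(1+\zeta)$ and $R=(1-\zeta)\xi$. The numbers $\xi$ and $\zeta\xi$ have sum $1+z$ and product $(1-\tau^2)z$, so they are the eigenvalues of $T$. It follows that
$$|\xi|^2\ge1-\tau^2,\qquad R^2=(1-z)^2+4\tau^2z .$$
By rotational symmetry of the cycle, $G=\operatorname{tr}\{\operatorname{diag}(1,-1)T^d\}$. The Cayley–Hamilton theorem now gives
$$F=\xi^d(1+\zeta^d),\qquad G=(1-z)\,\xi^d(1-\zeta^d)/R .\tag{A.4}$$
This proves (A.3) and shows that neither polynomial vanishes in the disc.

Since $c_j=c_{d-j}$, the zeros $z_1,\dots,z_d$ of $F$ lie on the circle. Therefore
$$\frac GF=1-\frac{2zF'}{dF}=\frac1d\sum_k\frac{z_k+z}{z_k-z}$$
has positive real part, and so has its reciprocal. $\square$

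**Proof of Theorem 2:** Write $\|f\|_A$ for the sum of the absolute Taylor coefficients of $f$. Take $\tau^2=L/d$ and $r=1-K/d$, with $K\ge1$ fixed below.

By Lemma 2(ii), $\phi_\delta(0)=1$ and $|\phi_\delta(z)|\ge|G(rz)|/(1+\delta)>0$ for $|z|\le1$. By Carathéodory's coefficient bound for functions with positive real part,
$$\|(F/G)(r\,\cdot)\|_A\le\frac{1+r}{1-r}\le2d .$$
Hence, if $\delta d\le1$,
$$e_\delta:=\max_{|z|=1}\big||\phi_\delta/\phi_0|^2-1\big|\le C\delta d .$$

Suppose $e_\delta\le1/2$. The eigenvalues $x_i$ of one $n\times n$ covariance matrix relative to the other lie in $[1-e_\delta,1+e_\delta]$. The Kullback–Leibler divergence is thus $\frac12\sum_i(x_i-1-\log x_i)\le ne_\delta^2/2$. If the two supports differ, Pinsker's inequality gives
$$\mathcal R_n\ge\tfrac12-\tfrac14e_\delta\sqrt n .\tag{A.5}$$

(a) By Lemma 2(i), $c_{d/2}\ge c\,e^{\sqrt{dL}}/d$. Choose $\delta$ so that $\delta c_{d/2}r^{d/2}/(1+\delta)=B$. Then $\delta\le CBde^{-\sqrt{dL}}$, and (A.5) gives the stated bound.

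Integrating (A.3) shows that both variances are at most
$$(1+\delta)^2\,\frac{1+4\tau^2/(1-r^2)}{(1-\tau^2)^d(1-r^d)^2}\longrightarrow\frac{e^L(1+2L/K)}{(1-e^{-K})^2}.$$
Fix $K$ so large that this limit is below $V$.

For $j\ne d/2$ and large $d$, both processes have $|\beta_j|\ge c\,c_j|1-2j/d|$. If $|j-d/2|\ge d/4$, the term $k=1$ of (A.2) and $c_d=1$ give $c_j\ge\min(1,L)$. Otherwise the term $k=2$ gives $c_j\ge cd$, while $|1-2j/d|\ge2/d$. In both cases $|\beta_j|$ is at least a positive constant $B_0$.

(b) Take $L=K=1$ and $\chi(z)=(1+z+\dots+z^{d-1})^2$. We use the polynomials $\chi(rz)\phi_\delta(z)$, to which (A.5) applies unchanged.

*Coefficients.* Index each coefficient sequence from its centre, so that $\chi_x=(d-|x|)_+$. The coefficients $g_i$ of $G$ are odd in $i$, with $g_{-i}\ge0$ for $i>0$ and $g_{-d/2}=1$. The central coefficient of $\chi G$ is therefore zero. For $1\le x\le3d/2-1$,
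$$(\chi G)_{-x}=-(\chi G)_x=\sum_{i>0}g_{-i}(\chi_{x-i}-\chi_{x+i})\ge\chi_{x-d/2}-\chi_{x+d/2}\ge1 .$$
Every coefficient of $\chi F$ lies in $[0,dF(1)]$, and the central one is at least $dF(1)/2$.

Choose $\delta$ so that the central AR parameter has absolute value $B$. Then $\delta dF(1)\le CB$. For small $B_0$, all other parameters are at least $B_0$ in absolute value. Since $F(1)\ge ce^{\sqrt d}$, (A.5) gives the stated bound.

*Summability.* The norm $\|\cdot\|_A$ is submultiplicative. The factors $\{1-(rz)^d\}^{-2}$ and $\{1+\delta(F/G)(rz)\}^{-1}$ have bounded norms, so it suffices to bound $\|U(r\,\cdot)\|_A$ for $U=(1-z)^2/G$. By (A.4) and $\zeta=(1-\tau^2)z/\xi^2$,
$$U=(1-\tau^2)^{-d/2}\sum_{k\ge0}z^{dk}U_k,\qquad U_k=(1-z)R\,\big(\sqrt{1-\tau^2}/\xi\big)^{d(2k+1)} .$$
Clearly $|U_k|\le C$ on $|z|=r$. We bound its derivative there in two steps.

First, $R'=(z-1+2\tau^2)/R$. If $|1-z|^2\ge8\tau^2$, then $|R|^2\ge|1-z|^2/2$. Otherwise we use $|R|\ge1-r=1/d$, which holds because both zeros of $R^2$ lie on the unit circle. In either case $|(1-z)R'|\le C$.

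Second, differentiating the characteristic equation of $T$ gives $R\xi'=\xi-1+\tau^2$, and $\xi-1=2\tau^2z/(R+1-z)$. The function $\{R/(1-z)\}^2=1+4\tau^2z/(1-z)^2$ avoids $(-\infty,0]$ in the disc. Hence $R/(1-z)$ has positive real part and $|R+1-z|\ge|1-z|$. It follows that $|(1-z)R\xi'|\le4\tau^2=4/d$.

Together these give $|U_k'|\le C(k+1)$. By Cauchy–Schwarz and Parseval, $\|U_k(r\,\cdot)\|_A\le C(k+1)$. Since $r^d\le e^{-1}$, the series for $U$ has bounded norm. $\square$

Let $\mathbf X$ be the $N\times p$ matrix of lagged observations, with columns $\mathbf X_j$. Let $\boldsymbol\varepsilon$ be the corresponding error vector, and $\Pi_A$ the projection onto the columns indexed by $A$. Put $\|\mathbf v\|_n=\|\mathbf X\mathbf v\|_2/\sqrt N$.

**Lemma 3.** *Assume (E1), (E2), $p^2/n\to0$ and $H^2/n\to0$. For each $\epsilon>0$ there is $K$ such that, for large $n$, the following hold with probability at least $1-\epsilon$:*

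*(i) $\|\mathbf v\|_2^2\le2H^2\|\mathbf v\|_n^2$ for all $\mathbf v$;*

*(ii) $\max_j\|\mathbf X_j\|_2^2\le K^2N$;*

*(iii) $\|\Pi_A\boldsymbol\varepsilon\|_2^2\le K^2N\eta^2|A|/(q+1)$ for all $A$.*

**Proof:** (i) Convolution with $\phi$ has norm $H$ on $\ell^2$ and maps $\sum_jv_jy_{t-j}$ to $\sum_jv_j\varepsilon_{t-j}$. Thus
$$H^2\|\mathbf X\mathbf v\|_2^2\ge\sum_{t=2p+1}^n\Big(\sum_jv_j\varepsilon_{t-j}\Big)^2 .$$
Divide the matrix of the last quadratic form by $N$. By the ergodic theorem, its diagonal entries are uniformly at least $1-o_P(1)$. By orthogonality of martingale differences, its off-diagonal part has mean squared Frobenius norm $O(p^2/n)$.

(ii) Apply Markov's inequality to $\sum_{t\le n}y_t^2$.

(iii) Under (E3) we use Theorem 1 of Abbasi-Yadkori *et al.* (2011). With $W_A=I+\mathbf X_A^T\mathbf X_A$, it states that with probability at least $1-u$,
$$\boldsymbol\varepsilon^T\mathbf X_AW_A^{-1}\mathbf X_A^T\boldsymbol\varepsilon\le\sigma_0^2\log(u^{-2}\det W_A).$$
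Take $u=n^{-2|A|}$ and a union bound over non-empty $A$. By (i), $W_A\preceq2\mathbf X_A^T\mathbf X_A$, and by (ii), $\det W_A\le(1+K^2N)^{|A|}$. This proves (iii) after enlarging $K$.

Without (E3), put $\sigma_t^2=E(\varepsilon_t^2\mid\mathcal F_{t-1})$. Lemma B.1 of Bercu and Touati (2008) gives, for all real $u$,
$$E\exp\Big\{u\mathbf X_j^T\boldsymbol\varepsilon-\frac{u^2}2\sum_t(\varepsilon_t^2+\sigma_t^2)y_{t-j}^2\Big\}\le1 .$$
By Cauchy–Schwarz, the sum is at most $\{\sum_{t\le n}(\varepsilon_t^2+\sigma_t^2)^2\sum_{t\le n}y_t^4\}^{1/2}$ for every $j$. This is $O_P(n)$, because Burkholder's inequality gives $Ey_t^4\le CV^2E\varepsilon_t^4$. A union bound yields $\max_j|\mathbf X_j^T\boldsymbol\varepsilon|=O_P(\sqrt{n\log n})$, and (iii) follows from (i). $\square$

**Proof of Theorem 3:** The last non-zero parameter of a stationary AR process has modulus below one, so $\beta_*\le1$. Each set of conditions therefore gives $H\eta\to0$, and Lemma 3 applies. We work on its event and take $n$ large. Then $\|\hat{\boldsymbol\beta}^o-\boldsymbol\beta\|_2\le\sqrt2KH\eta=o(\beta_*)$.

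Put $\mathbf g=\mathbf X^T(I-\Pi_{\mathcal S_T})\boldsymbol\varepsilon/N$, so that
$$Q(\hat{\boldsymbol\beta}^o+\mathbf v)-Q(\hat{\boldsymbol\beta}^o)=N\big(\|\mathbf v\|_n^2-2\mathbf g^T\mathbf v\big).$$
If $\mathbf v$ has $k$ non-zero entries outside $\mathcal S_T$, then
$$\mathbf g^T\mathbf v\le K\eta\sqrt k\,\|\mathbf v\|_n .\tag{A.6}$$
For $k=0$ the left side is zero. For $k\ge1$ this follows from Lemma 3(iii) and $q+k\le(q+1)k$.

We extend (A.6) by Maurey's random rounding (Pisier, 1981). Put $\theta=a\lambda/2$, so that $\nabla J_\lambda\ge\lambda/2$ on $[0,\theta]$. Let $k_1$ count the $j\notin\mathcal S_T$ with $|v_j|>\theta$, and let $k_2$ be the sum of $|v_j|/\theta$ over the other $j\notin\mathcal S_T$. Round each of the latter entries independently to $0$ or $\theta\operatorname{sign}(v_j)$, preserving its mean. Applying (A.6) to the rounded vector and taking expectations gives
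$$\mathbf g^T\mathbf v\le K\eta\sqrt{k_1+k_2}\,\big(\|\mathbf v\|_n^2+K^2\theta^2k_2\big)^{1/2}.$$
Since $\lambda\gg\eta$, the arithmetic–geometric mean inequality yields a constant $K_1=K_1(K,a)$ with
$$\mathbf g^T\mathbf v\le\tfrac18\|\mathbf v\|_n^2+\tfrac14\lambda\theta k_2+K_1\eta^2k_1 .\tag{A.7}$$

Now write $\mathbf b=\hat{\boldsymbol\beta}^o+\mathbf v$ and $D=\{j\in\mathcal S_T:|b_j|\le a\lambda\}$. Every $j\in D$ has $|v_j|\ge\beta_*/2$. By Lemma 3(i),
$$|D|\le\frac{8H^2}{\beta_*^2}\|\mathbf v\|_n^2,\qquad \sum_{j\in D}|v_j|\le\frac{4H^2}{\beta_*}\|\mathbf v\|_n^2,\qquad k_1\le\frac{2H^2}{\theta^2}\|\mathbf v\|_n^2 .\tag{A.8}$$

(a) Since $J_\lambda\le a\lambda^2$, (A.7) and (A.8) give
$$\frac{L_\lambda(\mathbf b)-L_\lambda(\hat{\boldsymbol\beta}^o)}{2N}\ge\tfrac12\|\mathbf v\|_n^2-\mathbf g^T\mathbf v+\tfrac12\lambda\theta(k_1+k_2)-a\lambda^2|D|\ge\tfrac14\|\mathbf v\|_n^2 .$$

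(b) By (a), $\hat{\boldsymbol\beta}^o$ is a local minimizer. The one-sided derivative of $L_\lambda/(2N)$ at $\mathbf b$ in the direction $-\mathbf v$ is at most
$$-\|\mathbf v\|_n^2+\mathbf g^T\mathbf v-\tfrac12\lambda\theta k_2+\lambda\sum_{j\in D}|v_j| .$$
By (A.7) and (A.8), this is at most $-\|\mathbf v\|_n^2/2$. Hence no $\mathbf b\ne\hat{\boldsymbol\beta}^o$ is a local minimizer.

(c) For $A\ne\mathcal S_T$, let $Q_A$ be the least residual sum of squares on $A$. Put $k_+=|A\setminus\mathcal S_T|$ and $k_-=|\mathcal S_T\setminus A|$. By (A.6) and Lemma 3(i),
$$Q_A-Q_{\mathcal S_T}\ge N\Big\{\frac{k_-\beta_*^2}{16H^2}-2K^2\eta^2k_+\Big\}.$$
Also $Q_{\mathcal S_T}/N\to1$ in probability. Hence $Q_A/Q_{\mathcal S_T}\ge1+4\alpha k_--\alpha k_+/4$ for all such $A$. Because $p\alpha\to0$, it follows that
$$\log Q_A+\alpha|A|-\log Q_{\mathcal S_T}-\alpha q\ge\alpha k_-+\alpha k_+/2\ge\alpha/2 .$$
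Finally, $Q(\hat{\boldsymbol\beta}^\lambda)\ge Q_{\mathcal S_\lambda}$ for every $\lambda$, and part (a) applies at $\lambda=\sqrt\alpha$. $\square$

**Proof of Theorem 4:** Here $d=O((\log n)^2)$. Put $j_*=d/2$, $\Gamma=\Gamma_d$ and $\omega=(\Gamma^{-1})_{j_*j_*}$. We have $\omega\le\rho^{-1}\le H^2\le F(1)^2=n^{2h+o(1)}$.

Let $\mathbf v$ be the coefficient vector of $(F-G)(rz)$, which has no constant term. Then $v_{j_*}=c_{d/2}r^{d/2}$ and
$$\mathbf v^T\Gamma\mathbf v=\int\frac{|(F-G)(rz)|^2}{|\phi(z)|^2}\le Cd^2 .$$
Thus $\omega\ge v_{j_*}^2/(\mathbf v^T\Gamma\mathbf v)\ge n^{2h+o(1)}$. This gives the orders of $H$ and $\rho$. It also gives that of $\kappa$, since $\omega\le\kappa\le\sqrt d\,H^2$ under $\mathbf P_1$.

By (A.3), $|\phi|^{-2}\le Cd$ on the circle. Any combination $\sum_{j\le d}u_jy_{t-j}$ with unit variance has $\|\mathbf u\|_2\le H$, so its spectral density is at most $Cd^2H^2$. Put $\hat\Gamma=\mathbf X^T\mathbf X/N$. The Gaussian fourth moment formula and Parseval's identity give
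$$E\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\|_F^2\le Cd^4H^2/n\le n^{-c}.\tag{A.9}$$

Let $\tilde{\boldsymbol\beta}$ be the least squares estimator on all $d$ lags. Since $E\|\Gamma^{-1/2}\mathbf X^T\boldsymbol\varepsilon/N\|_2^2=d/N$, (A.9) gives
$$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_2=O_P(H\sqrt{d/n})=o_P(B)$$
and
$$\sqrt{N/\omega}\,(\tilde\beta_{j_*}-\beta_{j_*})=N^{-1/2}\sum_t\varepsilon_tw_t+o_P(1).$$
Here $w_t$ is a standard normal combination of $y_{t-1},\dots,y_{t-d}$, and $N^{-1}\sum_tw_t^2\to1$ in probability by (A.9). By the martingale central limit theorem, the right side converges to $N(0,1)$. The statements below hold with probability tending to one.

(a) Under $\mathbf P_0$, we have $|\tilde\beta_{j_*}|\ge n^{h-1/2-\epsilon/2}>a\lambda$, and all other entries exceed $B_0/2>a\lambda$ in absolute value. The penalty is constant near $\tilde{\boldsymbol\beta}$. So $\tilde{\boldsymbol\beta}$ is a local minimizer, and it differs from $\hat{\boldsymbol\beta}^o$.

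(b) Under $\mathbf P_1$, we have $\hat{\boldsymbol\beta}^o=\tilde{\boldsymbol\beta}$ and $B/2\le|\tilde\beta_{j_*}|\le2B$.

If $\lambda\ge4B/a$, shrinking this entry lowers the penalty to first order, while the gradient of $Q$ is zero. So $\hat{\boldsymbol\beta}^o$ is not a local minimizer.

If $\lambda<4B/a$, let $\mathbf e$ be the $j_*$th unit vector and put $\hat\omega=\mathbf e^T\hat\Gamma^{-1}\mathbf e=\omega\{1+o_P(1)\}$. The least squares estimator without lag $j_*$ is
$$\check{\boldsymbol\beta}=\tilde{\boldsymbol\beta}-\tilde\beta_{j_*}\hat\Gamma^{-1}\mathbf e/\hat\omega .$$
It is within $Bn^{o(1)}=o(1)$ of $\tilde{\boldsymbol\beta}$, so its other entries exceed $a\lambda$ in absolute value. The gradient of $Q/(2N)$ at $\check{\boldsymbol\beta}$ is $-\tilde\beta_{j_*}\mathbf e/\hat\omega$, whose length is $n^{-s-2h+o(1)}<\lambda/2$. Since $J_\lambda(x)\ge\lambda x/2$ near zero, $\check{\boldsymbol\beta}$ is a local minimizer different from $\hat{\boldsymbol\beta}^o$. $\square$

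**Proof of Corollary 1:** Theorem 3 holds along every sequence of processes in the class, and hence uniformly. By Theorem 1(a), $H\le n^{h+o(1)}$. Also $\eta=O((\log n)^{3/2}/\sqrt n)$. This proves the two positive statements, with $\lambda=n^{h-1/2+\epsilon}$ and small $\epsilon$ in (b).

If $h+s>1/2$, apply Theorem 2(a) with $B=n^{-s}$, with $L$ close to $\log V$, and with $d-1$ in place of $d$ if $d$ is odd.

If $3h+s>1/2$, choose $L<\log V$ so that $h'=h\sqrt{L/\log V}$ satisfies $h'+s<1/2<3h'+s$. For small $\epsilon$, the two ranges in Theorem 4, with $h'$ in place of $h$, cover all $\lambda>0$. $\square$

**Proof of Corollary 2:** (a) By Theorem 1(b), $H\le n^h$ for large $n$ and some $h$ with $4h+s<1/2$. For small $\epsilon$, the choice $\lambda=\sqrt\alpha=n^{2h-1/2+\epsilon}$ satisfies all conditions of Theorem 3.

(b) Apply the two parts of Theorem 2 with $B=n^{-s}$ and an order just above the stated multiple of $(\log n)^2$, taking $L$ close to $\log V$ in part (a). $\square$
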